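\documentclass[9pt,technote,letterpaper]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of the Multi-Sensor MMSE Filter for Gaussian-Shaped Stochastic Triggers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In event-based estimation, a sensor conveys information even when it is silent. Weerakkody, Mo, Sinopoli, Han, and Shi proved that a modified Kalman filter gives the exact posterior of a nondegenerate linear Gaussian system whose sensors use independently randomized, Gaussian-shaped triggers over a lossless channel. Their proof requires a long block matrix calculation. We derive the same theorem, including vector measurements and correlated sensor noise, by solving three linear equations. The derivation evaluates no integral and does not use the Gaussian conditioning formula, the matrix inversion lemma, or the Kalman filter itself.
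\end{abstract}

\section{Introduction}
Sensors in a networked control system often lack the energy or bandwidth to report every measurement. Event-based scheduling lets each sensor decide from its own data whether to transmit. An optimal estimator must then condition on the silence of some sensors as well as on the reports of the others, and in general the resulting distribution has no tractable form. Weerakkody et al.\ \cite{main} showed that for linear Gaussian systems with Gaussian-shaped stochastic triggers, the posterior remains Gaussian and the minimum mean squared error (MMSE) estimate obeys a two-step recursion. In this paper, we give a short proof of this result, \cite[Theorem~1]{main}, in its original generality. The results of \cite{main} on communication rates, covariance bounds, and trigger design are not revisited.

We first review the work surrounding the theorem. For deterministic triggers, Sijs and Lazar \cite{sijs} and Wu et al.\ \cite{wu} obtain approximate estimators. Han et al.\ \cite{han} propose the Gaussian-shaped trigger and find the exact estimator for one sensor. They observe that the state and the unsent measurement have a joint posterior whose exponent is quadratic, and they complete the square by means of a block inversion lemma. Several sensors are treated in \cite{necsys} with a three-step filter. The two-step filter, with vector measurements and correlated noise, is due to \cite{main}, which contains the only published proof we know of at that generality.

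Later work explains the form of the single-trigger filter. Schmitt et al.\ \cite{fir} allow the trigger to be centered at a prediction of the measurement, and Schmitt and Noack \cite{unified} describe silence as an implicit measurement with additional noise. The same principle appears in approximate Bayesian computation, where Wilkinson \cite{wilkinson} identifies an acceptance kernel with a measurement error. This idea can be carried over to several sensors, and it reduces the theorem to the ordinary Kalman update. It is the simplest earlier route known to us.

Our proof keeps the joint posterior of \cite{han,main}, but never computes its covariance matrix. We add a linear term to the exponent and locate the mode. The location is an affine function of the added term, and its two coefficients are the desired mean and covariance. Both underlying ideas are classical. Cox \cite{cox} and Rauch et al.\ \cite{rts} derive estimators by maximizing a posterior density, and reading a covariance from the effect of a linear perturbation is known as linear response; see, e.g., \cite{welling}. The contribution here is to apply them with the unsent measurements kept as unknowns. All silent sensors are then described by one linear equation, and the filter comes out directly in its final form.

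Section~\ref{sec:setup} specifies the model. Section~\ref{sec:mmse} states and proves the theorem. Section~\ref{sec:compare} compares the proof with the earlier arguments, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:} A prime denotes transposition, and $X>0$ means that $X$ is symmetric positive definite. We write $\mathcal N(\mu,\Sigma)$ for the Gaussian law with mean $\mu$ and covariance $\Sigma$, and $\mathcal N(x;\mu,\Sigma)$ for its density at $x$. Conditional densities are written $f(\cdot\,|\,\cdot)$. The operator $\diag$ forms a block diagonal matrix, and $\propto$ denotes equality up to a positive normalizing factor.

\section{Problem Setup}\label{sec:setup}
A linear system is observed by $m$ sensors:
\begin{equation}\label{eq:model}
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k .
\end{equation}
The state $x_k$ lies in $\mathbb R^n$. The vector $y_k\in\mathbb R^s$ stacks the measurements $y_k^{(i)}\in\mathbb R^{s_i}$ of the sensors $i=1,\dots,m$, and other vectors in $\mathbb R^s$ are divided into blocks in the same way. We have $x_0\sim\mathcal N(0,\Sigma_0)$, $w_k\sim\mathcal N(0,Q)$, and $v_k\sim\mathcal N(0,R)$, where $\Sigma_0,Q,R>0$. The matrix $R$ need not be block diagonal, so the noises of different sensors may be correlated.

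At time $k$, sensor $i$ draws $\zeta_k^{(i)}$ uniformly from $[0,1]$ and sets
\begin{equation}\label{eq:trigger}
\gamma_k^{(i)}=
\begin{cases}
0,&\zeta_k^{(i)}\le\varphi^{(i)}(y_k^{(i)}),\\
1,&\text{otherwise},
\end{cases}
\end{equation}
where $\varphi^{(i)}(\alpha)\triangleq\exp(-\frac12\alpha'Y^{(i)}\alpha)$ and $Y^{(i)}>0$. It sends $y_k^{(i)}$ over a lossless channel if $\gamma_k^{(i)}=1$ and is silent otherwise. As usual for this model, $x_0$ and all the $w_k$, $v_k$, and $\zeta_k^{(i)}$ are mutually independent. We collect the trigger parameters and decisions in
\begin{align*}
Y&\triangleq\diag\big(Y^{(1)},\dots,Y^{(m)}\big),\\
\Psi_k&\triangleq\diag\big(\gamma_k^{(1)}I_{s_1},\dots,\gamma_k^{(m)}I_{s_m}\big).
\end{align*}

The estimator knows which sensors have transmitted and what they sent. Its information is therefore $\mathcal I_k\triangleq\{\Psi_j,\Psi_jy_j:0\le j\le k\}$, with $\mathcal I_{-1}\triangleq\emptyset$. The MMSE estimates and their error covariances are
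\begin{align*}
\hat x_k^-&\triangleq\mathbb E[x_k|\mathcal I_{k-1}],& P_k^-&\triangleq\Cov(x_k|\mathcal I_{k-1}),\\
\hat x_k&\triangleq\mathbb E[x_k|\mathcal I_k],& P_k&\triangleq\Cov(x_k|\mathcal I_k).
\end{align*}
The setup of \cite{main} also takes $A$ stable and $(A,C)$ detectable. Neither condition is needed below.

\section{MMSE Estimator Derivation}\label{sec:mmse}
We now show that these four quantities determine the conditional laws of the state and can be computed recursively.

\begin{theorem}[Weerakkody et al.\ \cite{main}]\label{thm:main}
Under the assumptions of Section~\ref{sec:setup}, for every $k\ge0$, the law of $x_k$ is $\mathcal N(\hat x_k^-,P_k^-)$ given $\mathcal I_{k-1}$ and $\mathcal N(\hat x_k,P_k)$ given $\mathcal I_k$. Starting from $\hat x_0^-=0$ and $P_0^-=\Sigma_0$, the parameters evolve as follows.

\noindent Time update:
\begin{equation}\label{eq:time}
\hat x_{k+1}^-=A\hat x_k,\qquad P_{k+1}^-=AP_kA'+Q .
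\end{equation}
Measurement update:
\begin{align}
\hat x_k&=\hat x_k^-+P_k^-C'S_k^{-1}(\Psi_ky_k-C\hat x_k^-),\label{eq:mean}\\
P_k&=P_k^--P_k^-C'S_k^{-1}CP_k^-,\label{eq:cov}
\end{align}
where $S_k\triangleq CP_k^-C'+R+(I-\Psi_k)Y^{-1}$.
\end{theorem}

\begin{proof}
Note that $S_k>0$, since $R>0$ and $(I-\Psi_k)Y^{-1}$ is block diagonal with positive semi-definite blocks. We use induction on $k$. The hypothesis is that $x_k$ given $\mathcal I_{k-1}$ is Gaussian with $P_k^->0$, which holds at $k=0$.

\noindent\textit{Measurement Update Step:}
Fix the observed $\mathcal I_k$. Let $y\in\mathbb R^s$ have its transmitted blocks frozen at their received values, so that $\Psi_ky=\Psi_ky_k$. Let $y^d$ collect its remaining blocks, if there are any. Since $v_k$ and the $\zeta_k^{(i)}$ are independent of each other and of $(x_k,\mathcal I_{k-1})$, Bayes' rule gives the posterior of the state and the unsent measurements as
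\begin{align}
f(x,y^d|\mathcal I_k)\propto{}&\mathcal N(x;\hat x_k^-,P_k^-)\,\mathcal N(y;Cx,R)\nonumber\\
&\times\prod_{i:\gamma_k^{(i)}=0}\!\!\varphi^{(i)}(y^{(i)})
\prod_{i:\gamma_k^{(i)}=1}\!\!\big(1-\varphi^{(i)}(y^{(i)})\big).\label{eq:bayes}
\end{align}
The last product involves only frozen blocks, and it is positive by \eqref{eq:trigger}. Hence $f(x,y^d|\mathcal I_k)\propto e^{-J(x,y^d)}$, where
\begin{align*}
2J\triangleq{}&(x-\hat x_k^-)'(P_k^-)^{-1}(x-\hat x_k^-)+(y-Cx)'R^{-1}(y-Cx)\\
&+\sum_{i:\gamma_k^{(i)}=0}y^{(i)\prime}Y^{(i)}y^{(i)} .
\end{align*}
The first term is strictly convex in $x$, the second is convex, and the third is strictly convex in $y^d$. Thus $J$ has a positive definite Hessian. We apply the following elementary fact, which is checked in the appendix.

\begin{lem}\label{lem:mode}
Let a pair of random vectors $(\xi,\eta)$, with $\eta$ possibly empty, have density proportional to $e^{-J(x,y^d)}$, where $J$ is a quadratic polynomial with positive definite Hessian. Then $\xi$ is Gaussian and $\Cov(\xi)>0$. For each vector $a$, the equations $\nabla_xJ=a$, $\nabla_{y^d}J=0$ have exactly one solution, and it satisfies $x=\mathbb E[\xi]+\Cov(\xi)\,a$.
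\end{lem}

So $x_k$ given $\mathcal I_k$ is Gaussian, and for each $a\in\mathbb R^n$ the solution of these equations has $x=\hat x_k+P_ka$. It remains to solve them. Put $u\triangleq R^{-1}(y-Cx)$. Then $\nabla_xJ=(P_k^-)^{-1}(x-\hat x_k^-)-C'u$, and $\nabla_{y^{(i)}}J=u^{(i)}+Y^{(i)}y^{(i)}$ for each silent sensor $i$. The two gradient equations and the definition of $u$ therefore read
\begin{align}
x&=\hat x_k^-+P_k^-a+P_k^-C'u,\label{eq:one}\\
(I-\Psi_k)y&=-(I-\Psi_k)Y^{-1}u,\label{eq:two}\\
y&=Cx+Ru.\label{eq:three}
\end{align}
Subtracting \eqref{eq:two} from \eqref{eq:three} removes the unsent measurements. After substituting \eqref{eq:one}, we are left with
\begin{equation}\label{eq:key}
\Psi_ky_k=C(\hat x_k^-+P_k^-a)+S_ku .
\end{equation}
Solve for $u$ and insert the result in \eqref{eq:one}:
\begin{align*}
\hat x_k+P_ka={}&\hat x_k^-+P_k^-C'S_k^{-1}(\Psi_ky_k-C\hat x_k^-)\\
&+\big(P_k^--P_k^-C'S_k^{-1}CP_k^-\big)a .
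\end{align*}
This holds for every $a$. The constant terms give \eqref{eq:mean}, and the coefficients of $a$ give \eqref{eq:cov}.

\noindent\textit{Time Update Step:}
The noise $w_k$ is independent of $(x_k,\mathcal I_k)$. Given $\mathcal I_k$, the vector $x_{k+1}=Ax_k+w_k$ is thus a sum of independent Gaussian vectors, with mean $A\hat x_k$ and covariance $AP_kA'+Q>0$. This proves \eqref{eq:time} and the induction hypothesis at $k+1$.
\end{proof}

\begin{rem}
Equation \eqref{eq:two} is the entire contribution of the triggers. In the subtraction leading to \eqref{eq:key}, its left side turns $y$ into $\Psi_ky_k$ and its right side turns $R$ into $R+(I-\Psi_k)Y^{-1}$. These are the two ways in which the filter differs from Kalman's. The matrix $R$ is never partitioned, so correlation between sensors requires no additional step.
\end{rem}

\begin{rem}
Suppose that $\varphi^{(i)}$ in \eqref{eq:trigger} is evaluated at $y_k^{(i)}-c_k^{(i)}$, where $c_k\in\mathbb R^s$ is a function of $\mathcal I_{k-1}$. The left side of \eqref{eq:two} becomes $(I-\Psi_k)(y-c_k)$, and the same proof gives Theorem~\ref{thm:main} with $\Psi_ky_k+(I-\Psi_k)c_k$ in place of $\Psi_ky_k$ in \eqref{eq:mean}. For one sensor this filter is known \cite{fir,unified}, and $c_k=C\hat x_k^-$ is the closed-loop schedule of \cite{han}.
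\end{rem}

\section{Comparison with Earlier Proofs}\label{sec:compare}
Each argument begins with Bayes' rule and ends with the same time update. They differ in how they obtain \eqref{eq:mean} and \eqref{eq:cov}.

The proof in \cite{main} separates sent from unsent measurements with selection matrices. It conditions on the sent ones, which produces a Schur complement, and then completes the square using the block inverse of \cite[Lemma~1]{han}. At that point the estimate has received two successive corrections. Most of the proof of \cite[Lemma~1]{main} is devoted to merging them, through identities for the selection matrices and repeated use of the matrix inversion lemma. Equations \eqref{eq:one}--\eqref{eq:key} replace all of these steps. Because the correction is never split, there is nothing to merge.

The implicit measurement idea \cite{unified,wilkinson} suggests integrating $y^d$ out of \eqref{eq:bayes} instead. One gives each silent sensor an auxiliary independent noise with law $\mathcal N(0,(Y^{(i)})^{-1})$ and recognizes a convolution in the unsent coordinates:
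\begin{align*}
\int\mathcal N(y;Cx,R)&\prod_{i:\gamma_k^{(i)}=0}\varphi^{(i)}(y^{(i)})\,dy^d\\
&\propto\mathcal N\big(\Psi_ky_k;Cx,R+(I-\Psi_k)Y^{-1}\big).
\end{align*}
This reduction is brief, but it does not yet give \eqref{eq:mean} and \eqref{eq:cov}. Those formulas must still be imported from the Kalman measurement update, which needs its own proof. That proof usually goes through the Gaussian conditioning formula or through the information form. For instance, the recent elementary derivation of Chiani et al.\ \cite{chiani} takes the latter path and uses the Woodbury identity and a second inversion identity to reach the gain form.

The proof in Section~\ref{sec:mmse} has one stage in place of these two. When $\Psi_k=I$, equation \eqref{eq:two} is vacuous and the argument is a derivation of the ordinary Kalman update. The multi-sensor theorem costs one more linear equation. About Gaussian vectors we have used only the form of their density and their closure under linear maps and independent sums, and the time update requires this closure in any case.

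\section{Conclusion}\label{sec:conclusion}
We gave a self-contained proof of the filter of \cite{main} for nondegenerate linear Gaussian systems with Gaussian-shaped stochastic triggers and a lossless channel. Bayes' rule shows that the state and the unsent measurements are jointly Gaussian given the estimator's information. Three linear equations then determine the estimate and its error covariance together, for every pattern of transmissions and every positive definite sensor noise covariance.

\section{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:mode}]
Stack $x$ and $y^d$ into a vector $z$. Let $\mu$ be the minimizer of $J$ and $\Theta^{-1}>0$ its Hessian, so that
\[
J(z)=J(\mu)+\tfrac12(z-\mu)'\Theta^{-1}(z-\mu).
\]
Then $(\xi,\eta)\sim\mathcal N(\mu,\Theta)$. Hence $\xi$ is Gaussian, its mean is the first block of $\mu$, and its covariance is the leading diagonal block of $\Theta$, which is positive definite. Since $\nabla J(z)=\Theta^{-1}(z-\mu)$, the equations in the lemma are equivalent to
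\[
z=\mu+\Theta\begin{bmatrix}a\\0\end{bmatrix},
\]
whose first block is $x=\mathbb E[\xi]+\Cov(\xi)\,a$.
\end{proof}

\end{document}
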